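# Graphical Bandits: Beating $T^{2/3}$ Regret Takes Time Exponential in Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin, Kearns and Syed gave an algorithm for graphical bandits whose regret grows as $T^{2/3}$ and whose running time is exponential in the treewidth $w$ of the action subgraph. We show that either feature can be improved, but not both. For directed graphical payoffs, which include theirs, regret $\widetilde O(T^{2/3})$ is attainable in polynomial time at any treewidth. Regret $\widetilde O(\sqrt T)$ is attainable in time $m^w$ times a polynomial, where $m$ is the number of values of a variable. Our main result is that, under the randomized Strong Exponential Time Hypothesis, no smaller base than $m$ permits any exponent below $2/3$. For polynomial-time algorithms the exponent $2/3$ is optimal unless NP = RP, even for quadratic payoffs on binary variables with at most two parents each.

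## 1 Introduction

In the graphical bandit problem of Amin, Kearns and Syed (2011), an action assigns values to many variables, the expected payoff is a sum of local terms, and the learner sees only a noisy version of the total. Their algorithm pairs a "Knows What It Knows" (KWIK) estimator with dynamic programming. Its regret is $\widetilde O(T^{2/3})$, and it is efficient when the action subgraph has bounded treewidth. They asked whether an efficient algorithm can reach $\widetilde O(\sqrt T)$.

At bounded treewidth, standard linear bandit methods give a positive answer. This might suggest that the exponent $2/3$ is an artifact, while the treewidth restriction is essential. We show that the two are linked.

We study the directed form of the model, in which each variable pays a penalty for deviating from its best value given its parents. Dynamic programming puts any payoff of treewidth $w$ into this form, with at most $w$ parents per variable. A directed model with two parents per variable can, however, have very large treewidth. Suppressing polynomial factors in the number of parameters $N$, and logarithms, the picture for directed models is as follows.

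| Running time | Regret | Status |
|---|---|---|
| $\mathrm{poly}(N,T)$ | $T^{2/3}$ | attainable |
| $m^w\,\mathrm{poly}(N,T)$ | $T^{1/2}$ | attainable by known methods |
| $m_0^w\,\mathrm{poly}(N,T)$, any $m_0<m$ | $T^{2/3-\gamma}$, any $\gamma>0$ | impossible under randomized SETH |

Thus the $T^{2/3}$ guarantee extends well beyond bounded treewidth, and there it is the best that an efficient algorithm can achieve. Under the randomized Exponential Time Hypothesis we prove two refinements. The polynomial-time exponent changes from $1/2$ to $2/3$ as soon as the treewidth exceeds $O(\log N)$. Also, the rate $T^{2/3}$ is optimal up to logarithmic factors, already on models with $\mathrm{polylog}(T)$ parameters.

In our hard instances, the optimal action contains a solution to a satisfiability problem. A learner can read that solution from the payoffs of clearly bad actions, at a cost of about $T^{2/3}$, or it can compute the solution itself. The construction removes every other option, by making the local terms cancel on all good actions that do not already contain a solution.

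## 2 Related Work

Graphical bandits are linear bandits. If *every* linear function of the features can be maximized efficiently, then $\sqrt T$ regret is attainable efficiently (Dani et al., 2008; Agrawal and Goyal, 2013; Zhu et al., 2022). The KWIK approach, developed further by Abernethy et al. (2013), needs only an approximate maximizer for functions close to the true payoff. Our results show that this weaker requirement has an unavoidable price. We know of no earlier computational lower bound that separates the exponents $1/2$ and $2/3$ for linear payoffs.

Statistical lower bounds of order $T^{2/3}$ are familiar where informative actions are costly, as in partial monitoring (Cesa-Bianchi et al., 2006) and sparse linear bandits at short horizons (Hao et al., 2020). We use the same balance between cost and information, although our problem has $\sqrt T$ regret statistically.

The closest work in technique is the hardness proof of Kane et al. (2022) for reinforcement learning with linear value functions, strengthened to exponential hardness by Kane et al. (2023). We take three ideas from it:

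- a walk on assignments guided by violated clauses, in the style of Schöning (1999);
- a score given by the number of steps plus the distance to a solution;
- a simulation that does not need the solution.

In those papers the loss of a decision is a polynomial in the entire current assignment. In our instances it is a table indexed by the decision and one other bit, which calls for the new constructions in Sections 7.2 and 7.3. Brukhim et al. (2025) and Kosoy and Pathak (2026) also give bandit problems that are hard although planning is easy. All of these results rule out efficient learning altogether. In our setting efficient learning is possible, and only its rate suffers.

Tight dependence on treewidth under the Strong Exponential Time Hypothesis was established for offline problems by Lokshtanov et al. (2011), whose grouping of variables we use. Our offline problem, by contrast, is in P at every treewidth. The directed models themselves are a real-valued version of ranking networks (Goldszmidt and Pearl, 1996). Such networks have also been used to represent preferences (Ben Amor et al., 2018).

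## 3 Preliminaries

There are action variables $A=\{1,\dots,|A|\}$ and context variables $C$. Variable $i$ takes values in $X_i=\{0,\dots,|X_i|-1\}$, where $2\le |X_i|\le m$. For a set $S$ of variables, $\mathbf x_S\in\mathbf X_S$ denotes a joint assignment. The expected payoff
$$F(\mathbf x)=\sum_{P\in\mathcal P}f_P(\mathbf x_P)\in[0,1]$$
has known scopes $\mathcal P$ and unknown potentials $f_P$. The number of parameters is $N=\sum_{P\in\mathcal P}|\mathbf X_P|$.

### 3.1 Learning Protocol

In round $t$ the learner sees an arbitrary context $\mathbf x_C^t$, plays $\mathbf x_A^t$, and receives an independent payoff in $[0,1]$ with mean $F(\mathbf x^t_A,\mathbf x^t_C)$. Its regret is
$$R(T)=E\sum_{t=1}^T\Big(\max_{\mathbf x_A}F(\mathbf x_A,\mathbf x_C^t)-F(\mathbf x_A^t,\mathbf x_C^t)\Big).$$
Learners may be randomized and may know $T$. Running time means total time over the $T$ rounds.

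### 3.2 Assumption on Payoff Function

Each action variable $i$ has known parents $pa(i)\subseteq\{1,\dots,i-1\}$. Its *family* $Q_i=\{i\}\cup pa(i)$ belongs to $\mathcal P$, so $N\ge2|A|$. A *penalty table* for $i$ is a function $g_i:\mathbf X_{Q_i}\to[0,\infty)$ with $\min_{x_i}g_i(x_i,\mathbf x_{pa(i)})=0$ for every $\mathbf x_{pa(i)}$.

**Assumption 1** (Directed Payoff). *For each context $\mathbf x_C$ there are a number $b$ and penalty tables $g_i$, all unknown, such that*
$$F(\mathbf x_A,\mathbf x_C)=b-\sum_{i\in A}g_i(\mathbf x_{Q_i}).$$

For example, a page might be laid out on a grid, with each cell losing clicks unless it suits the cells above it and to its left. Any prefix $(x_1,\dots,x_j)$ can be completed without further penalty. Hence $b$ is the optimal payoff, and the regret of an action is its total penalty.

### 3.3 Relation to Treewidth

The *action subgraph* $G_A$ joins two action variables when they share a scope. The learner is given a tree decomposition of $G_A$ of width $w$, meaning that its bags have at most $w+1$ variables. At small width, Assumption 1 is no restriction.

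**Proposition 1.** *Given any scopes and a width-$w$ decomposition of their action subgraph, one can choose at most $w$ parents per variable so that every payoff with those scopes is directed. Adding the families to $\mathcal P$ increases $N$ by at most $|A|m^{w+1}$.*

*Proof.* Make each bag a clique. The resulting graph is chordal, so we can order the variables in such a way that the earlier neighbors of each $i$ form a clique. Let these be $pa(i)$.

Fix a context, and let $U_i$ be the maximum of $F$ over the variables after $i$. Suppose that $U_i$ is a sum of functions on cliques, as it is for $i=|A|$. The terms containing $x_i$ add up to a function $h_i$ on $Q_i$, and $g_i=\max_{x_i}h_i-h_i$ is a penalty table. Then $U_{i-1}=U_i+g_i$ is again a sum of functions on cliques. By induction, $F=U_0-\sum_i g_i$. □

## 4 Overview

Section 5 proves the upper bounds. We keep the `GraphicalBandits` algorithm of Amin et al. (2011), and replace its dynamic program by a sequence of linear programs.

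The lower bounds occupy Sections 6–8 and use no contexts. Section 6 defines *concealing networks*, and shows that a learner with regret well below $T^{2/3}$ on such a network solves a satisfiability problem. Section 7 builds two such networks from a common gadget. One has nearly optimal treewidth, and the other has size polynomial in $\log T$. Section 8 combines these pieces.

## 5 Upper Bounds

### 5.1 Best Action Subroutine

Every function on a product of our value sets has a unique expansion in the monomials $1[\mathbf x_S=\mathbf z]$, where $\mathbf z$ has no zero coordinate. By Möbius inversion, the coefficient of such a monomial is a signed sum of $2^{|S|}$ values of the function. A function of $\mathbf x_P$ uses only the $|\mathbf X_P|$ monomials with $S\subseteq P$.

Fix a context, and suppose that an oracle evaluates $F$ to within $\epsilon$. Under Assumption 1 there are at most $N$ coefficients, each a signed sum of at most $N$ values. We can therefore compute an estimate $\hat F$ whose coefficient errors add up to at most $N^2\epsilon$ in absolute value.

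Let $\mathcal L$ be the local polytope (see Wainwright and Jordan, 2008). Its points $\mu$ are collections of distributions $\mu_i$ on $\mathbf X_{Q_i}$ whose marginals agree on every $Q_i\cap Q_j$. Each monomial inside a family has a well-defined expectation under $\mu$. This defines $\langle F,\mu\rangle$ and $\langle\hat F,\mu\rangle$ by linearity.

For a prefix $\mathbf z=(z_1,\dots,z_j)$, let $\mathcal L(\mathbf z)$ contain those $\mu$ under which $x_i=z_i$ surely for all $i\le j$. Define
$$\hat U(\mathbf z)=\max_{\mu\in\mathcal L(\mathbf z)}\langle\hat F,\mu\rangle .$$
The subroutine starts from the empty prefix and repeatedly appends a value that maximizes $\hat U$.

**Theorem 1.** *For any directed payoff, this subroutine returns an $N^3\epsilon$-optimal action in polynomial time.*

*Proof.* Let $U(\mathbf z)=b-\sum_{i\le j}g_i(\mathbf z_{Q_i})$. Uniqueness of the expansion gives $\langle F,\mu\rangle=b-\sum_iE_{\mu_i}g_i$. On $\mathcal L(\mathbf z)$ this is at most $U(\mathbf z)$, with equality at a penalty-free completion of $\mathbf z$. Hence $|\hat U-U|\le N^2\epsilon$.

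Some extension of each prefix leaves $U$ unchanged, so each step decreases $U$ by at most $2N^2\epsilon$. The total loss is at most $2|A|N^2\epsilon\le N^3\epsilon$. □

### 5.2 Regret

Write $F(\mathbf x)=\theta\cdot\phi(\mathbf x)$ in the monomial basis, now including contexts. The dimension is at most $N$, with $\|\phi\|_2^2\le N$ and $\|\theta\|_2\le N^{3/2}$. Let $\Lambda=I+\sum\phi\phi^\top$, summed over the observations used so far, and let $\hat\theta$ be the ridge estimate. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability at least $1-1/T$, at all times,
$$\|\hat\theta-\theta\|_\Lambda\le\beta:=N^{3/2}+\sqrt{N\log(T(1+TN))}.\tag{1}$$

**Theorem 2.** *For directed payoffs and arbitrary contexts:*

*(a) regret $\widetilde O(N^4T^{2/3})$ is attainable in time $\mathrm{poly}(N,T)$;*

*(b) regret $\widetilde O(N^{5/2}\sqrt T)$ is attainable in time $m^w\,\mathrm{poly}(N,T)$.*

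*Proof.* The failure of (1) contributes at most 1 to the regret, so assume that (1) holds.

(a) In each round run the subroutine with $\epsilon=T^{-1/3}$. If a query has $\beta\|\phi\|_{\Lambda^{-1}}\le\epsilon$, answer $\hat\theta\cdot\phi$. Otherwise interrupt the subroutine, play the queried action, and add the observation to the regression.

Each interruption multiplies $\det\Lambda$ by at least $1+\epsilon^2/\beta^2$, and $\det\Lambda\le(1+TN)^N$. So there are at most $2N\beta^2\epsilon^{-2}\log(1+TN)$ interruptions. Every other round costs at most $N^3\epsilon$.

(b) This is the $\ell_1$ confidence method of Dani et al. (2008). Use all observations, and play a maximizer of
$$\hat\theta\cdot\phi+\beta\sqrt N\,\|\Lambda^{-1/2}\phi\|_\infty.$$
This index is a maximum of at most $2N$ linear functions of $\phi$, each of which can be maximized by dynamic programming on the tree decomposition. It lies between $F$ and $F+2\beta\sqrt N\|\phi\|_{\Lambda^{-1}}$. The determinant bound gives $\sum_t\min(1,\|\phi(\mathbf x^t)\|^2_{\Lambda^{-1}})\le2N\log(1+TN)$, and Cauchy–Schwarz finishes the proof. □

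## 6 Concealing Networks

A *formula* $\psi$ on $\mathbf y\in\{0,\dots,m-1\}^n$ is a nonempty list of *nogoods*. A nogood is a nonempty set $K$ of pairs $(i,a)$ with distinct indices $i$. The assignment $\mathbf y$ violates $K$ if $y_i=a$ for every $(i,a)\in K$, and a *solution* violates no nogood. For $m=2$ this is CNF satisfiability. The size $s$ of $\psi$ is $n$ plus the total size of its nogoods.

A *network* is a directed acyclic graph of action variables of two kinds.

- A *gate* has at most two parents and a known prescribed value, which is a function of those parents.
- A *choice* is binary and has one binary parent.

Certain $n$-tuples of variables are designated as *outputs*, and the scopes are the families. An action is *consistent* if every gate takes its prescribed value. It is *revealing* if some output is a solution of $\psi$.

**Definition 1.** A network is *$\rho$-concealing* for $\psi$ if the following holds whenever $\psi$ has a solution. There are penalty tables for the choices, with entries in $[0,1]$, whose sum $\Phi$ satisfies $|\Phi(\mathbf x)-1|\le\rho$ for every consistent action $\mathbf x$ that is not revealing.

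The tables may depend on a solution, but the network will be computed from $\psi$ alone.

Give each gate penalty 0 at its prescribed value and a fixed penalty in $[1,3]$ at each other value. Let $\Gamma$ be the sum of the gate penalties. With $\delta=T^{-1/3}$, define Bernoulli payoffs with means
$$F_0=\frac12-\frac{\Gamma}{16N},\qquad F_1=\frac12-\frac{\Gamma+\delta(\Phi-1)}{16N}.$$
Both are directed. Since $\Gamma\le3N$ and $|\Phi-1|\le N$, both lie in $[1/4,3/4]$. We can simulate $F_0$ without knowing a solution.

When $m=2$, all our two-parent gates will have the form $z=p\wedge q$, up to negation of the inputs and output. For these we use the penalty $pq-2z(p+q)+3z$ of Rosenberg (1975). Then $F_0$ and $F_1$ are quadratic polynomials.

**Theorem 3.** *Let $\psi$ have a solution, and let a network be $\rho$-concealing for it, where $\rho\le\min(1/2,T^{-1/6})$. Suppose that a learner has regret at most $T^{2/3}/(128N)$ on both $F_0$ and $F_1$. Then, when run on $F_0$, it plays a revealing action with probability at least $1/2$.*

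*Proof.* Let $\mathcal E$ be the event that a revealing action is played. Under $F_1$ the regret of an action is $(\Gamma+\delta\Phi)/(16N)$. An action that is not revealing has $\Gamma\ge1$ or $\Phi\ge1/2$, so its regret is at least $\delta/(32N)$. The regret bound therefore gives $P_1(\mathcal E)\ge3/4$.

Let $F'$ equal $F_0$ on revealing actions and $F_1$ elsewhere. Runs on $F'$ and $F_1$ have the same law up to the selection of the first revealing action. Thus $P'(\mathcal E)\ge3/4$.

We have $|F_0-F'|\le\delta/16$ everywhere, and $|F_0-F'|\le\delta\rho/16$ on consistent actions. Under $F_0$ an inconsistent action has regret at least $1/(16N)$, so the expected number of inconsistent plays is at most $T^{2/3}/8$.

The divergence between Bernoulli distributions with means $p,q\in[1/4,3/4]$ is at most $\frac{16}{3}(p-q)^2$. By the chain rule,
$$\mathrm{KL}(P_0\|P')\le\frac{\delta^2}{48}\Big(\frac{T^{2/3}}8+T\rho^2\Big)\le\frac3{128}.$$
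Pinsker's inequality now gives $P_0(\mathcal E)\ge P'(\mathcal E)-1/4\ge1/2$. □

## 7 Constructions

Fix $m$. To define the tables, fix a solution $\mathbf y^*$, and let $\mathrm{agr}(\mathbf y)$ count the coordinates on which $\mathbf y$ and $\mathbf y^*$ agree.

### 7.1 The Walk Gadget

The gadget repeatedly finds a violated nogood and lets the learner change one of its variables. A *move* for $K$ is a triple $(i,a,a')$ with $(i,a)\in K$ and $a'\ne a$.

We describe the gadget as a program with registers $y_1,\dots,y_n$ and four bits $\alpha,f,e,u$. All loops are unrolled. Each assignment creates a new network variable, whose parents are the variables currently held in the registers that it reads. The instruction `choice` creates a choice, and every other assignment creates a gate.

**Gadget 1** `Walk`, with length $H$ and activation bit $\alpha$

```
for each i:  y_i ← 0
repeat H times:
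    f ← α                          (no move yet in this sweep)
    for each nogood K, with moves o_1, ..., o_J:
        e ← f
        for each (i,a) in K:  e ← e AND [y_i = a]
        f ← f AND NOT e
        for j = 1, ..., J, where o_j = (i,a,a'):
            if j < J:  u ← choice(e)    else:  u ← 1
            u ← e AND u
            y_i ← (a' if u = 1, otherwise y_i)
            e ← e AND NOT u
output y
```

The gadget has $O(Hs)$ variables. We call it *active* when $\alpha=1$. Let $L=H+\mathrm{agr}(\mathbf 0)$, so that $L\ge H$.

**Lemma 1.** *For any weight $\kappa\ge0$, the choices of `Walk` have penalty tables with entries in $[0,2\kappa]$ such that the following holds on consistent actions. An inactive walk pays 0. An active walk whose output $\mathbf y$ is not a solution pays exactly $\kappa(L-\mathrm{agr}(\mathbf y))$.*

*Proof.* Give the move $o_j=(i,a,a')$ the cost
$$c_j=1+1[y_i^*=a]-1[y_i^*=a']\in\{0,1,2\}.$$
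This is one minus the change in agreement that the move causes. Let $M_j=\min_{l\ge j}c_l$. Since $\mathbf y^*$ does not violate $K$, some move has cost zero, so $M_1=0$.

The $j$th choice has no penalty when its parent is 0. When its parent is 1, it pays $\kappa(c_j-M_j)$ for the value 1 and $\kappa(M_{j+1}-M_j)$ for the value 0. This is a penalty table because $M_j=\min(c_j,M_{j+1})$. By telescoping, the choices that select $o_j$ pay $\kappa c_j$ in total, including when $j=J$.

In an inactive walk, all parents of choices are 0. In an active walk, each sweep makes exactly one move unless the current assignment is a solution, in which case it never changes again. So if the output is not a solution, the walk made $H$ moves. Their total cost is $H-(\mathrm{agr}(\mathbf y)-\mathrm{agr}(\mathbf 0))$. □

A single walk leaks information through the term $\mathrm{agr}(\mathbf y)$. Lengthening the walk shrinks the relative leak only in proportion to the size of the network, which is too slow. We instead cancel the leak with further walks.

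### 7.2 A Network of Small Treewidth

Consider the tree whose nodes $\sigma$ are sequences of at most $r$ pairs $(i,a)$. Place a walk of length $H$ at each node of depth less than $r$. The root is always active. The child $\sigma(i,a)$ is active when $\sigma$ is active and its output has $y_i=a$, a condition computed by one gate. The outputs of the network are the outputs of all its walks.

**Theorem 4.** *For fixed $r$ and any $H\ge2$, this network is $(n/H)^r$-concealing. It has $H\le N=O(n^{r-1}Hs)$ and a tree decomposition of width $n+4$. The network and the decomposition can be built in time $\mathrm{poly}(N)$.*

*Proof.* Let $\lambda_\sigma=L^{-|\sigma|}$ if $y_i^*=a$ for every pair $(i,a)$ in $\sigma$, and let $\lambda_\sigma=0$ otherwise. Give the walk at $\sigma$ the weight $\lambda_\sigma/L\le1/2$.

Take a consistent action that is not revealing. By Lemma 1, an active walk $\sigma$ with output $\mathbf y$ pays
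$$\lambda_\sigma-\frac{\lambda_\sigma}{L}\,\mathrm{agr}(\mathbf y)=\lambda_\sigma-\sum_{i=1}^n\lambda_{\sigma(i,y_i)}.$$
The last sum runs over exactly the active children of $\sigma$. Summing over the tree, $1-\Phi$ is the total of $\lambda_\sigma$ over the $n^r$ active nodes of depth $r$. This lies in $[0,(n/H)^r]$.

There are $O(n^{r-1})$ walks, and each family has at most three variables. This gives the size bound.

For each instruction of a walk, form a bag from the current contents of its $n+4$ registers and the new variable. Arrange these bags in a path. Compute the activation bits of the children one at a time in register $e$, at the end of the program. Attach each child's path to the bag in which its activation bit is created. A child shares only that bit with its parent, so the result is a tree decomposition of width $n+4$. □

### 7.3 A Network of Small Size

The tree grows exponentially with $r$, because a weight at depth $\ell$ involves a product of $\ell$ facts about $\mathbf y^*$. One extra choice can keep these products from accumulating. For bits $p,q$, at least one of $pq$ and $(1-p)(1-q)$ is zero, so the two form a penalty table. Whichever of them the learner pays, it differs from $pq$ by an *affine* function of $p$ and $q$.

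Let $m=2$ and $H=4n$. A *token* is `true`, `false`, or a literal $(i,a)$. Its value $[p]$ is $1$, $0$, or $1[y_i^*=a]$, respectively.

The network has levels $\ell=0,\dots,r-1$. Level $\ell$ receives a multiset of $(2n)^\ell$ tokens, and level 0 receives one `true`. Gates hold the multiplicity of each token in binary.

For every token $p$ and every $j\ge0$ with $2^j\le(2n)^\ell$, level $\ell$ has a *cell*. Its activation bit $\alpha$ is binary digit $j$ of the multiplicity of $p$. The cell contains:

- a walk with activation bit $\alpha$ and output $\mathbf y$;
- for each literal $q=(i,a)$, a gate $e_q=\alpha\wedge[y_i=a]$ and a choice $u_q$ with parent $e_q$.

For each $q$ with $e_q=1$, the cell sends $2^j$ copies of a pair of tokens to the next level. The pair is (`true`, `false`) if $u_q=0$, and $(p,q)$ if $u_q=1$.

An active cell has exactly $n$ such literals, so the next level receives $(2n)^{\ell+1}$ tokens. Its multiplicities are sums of polynomially many integers of $O(r\log(2n))$ bits, and we compute them with a polynomial-size circuit of gates. The outputs of the network are again those of its walks.

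**Theorem 5.** *This network is $2^{-r}$-concealing. Its size and construction time are polynomial in $s$ and $r$.*

*Proof.* In cell $(\ell,p,j)$ put $\kappa=2^jL^{-\ell-1}\le1/4$. Give the walk the weight $\kappa[p]$. When $e_q=0$, the choice $u_q$ pays nothing. When $e_q=1$, it pays $\kappa[p][q]$ for the value 0 and $\kappa(1-[p])(1-[q])$ for the value 1. In both of the latter cases the payment equals
$$\kappa\big([p][q]+1-v_q\big),$$
where $v_q$ is the total value of the pair of tokens sent.

Take a consistent action that is not revealing. Inactive cells pay nothing. In an active cell, the values $[q]$ with $e_q=1$ add up to $\mathrm{agr}(\mathbf y)$. The products $[p][q]$ therefore cancel the agreement term of Lemma 1, and the cell pays
$$\kappa\Big(L[p]+n-\sum_{q:\,e_q=1}v_q\Big).$$

Let $W_\ell$ be the total value of the tokens received by level $\ell$, and let $W_r$ be that of the tokens sent by the last level. Summing over its cells, level $\ell$ pays
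$$L^{-\ell}W_\ell+n(2n)^\ell L^{-\ell-1}-L^{-\ell-1}W_{\ell+1}.$$
The total over all levels is $B-L^{-r}W_r$, where
$$B=1+\sum_{\ell<r}n(2n)^\ell L^{-\ell-1}\ge1$$
does not depend on the action. Finally, $0\le L^{-r}W_r\le(2n/H)^r=2^{-r}$. Dividing every table by $B$ completes the proof. □

## 8 Lower Bounds

We use the randomized forms of two standard hypotheses (Impagliazzo and Paturi, 2001; Dell et al., 2014). Both concern bounded-error algorithms on formulas with $\nu$ Boolean variables.

- **rETH:** for some $c>0$, 3-SAT cannot be decided in time $O(2^{c\nu})$.
- **rSETH:** for every $c<1$ there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{c\nu})$.

Say that a learner *beats $T^{2/3}$* on a class of instances if there are constants $a,\gamma>0$ such that $R(T)\le N^aT^{2/3-\gamma}$ for all $T$ and all instances in the class. Call an instance *simple* if it has no contexts, binary variables, at most two parents per variable, and a quadratic directed payoff.

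**Theorem 6.**

*(a) Unless NP = RP, no learner with running time $\mathrm{poly}(N,T)$ beats $T^{2/3}$ on simple instances.*

*(b) Assume rETH. Let $w(N)$ be nondecreasing and computable in time $\mathrm{poly}(N)$, with $w(N)/\log N\to\infty$. Then no learner with running time $\mathrm{poly}(N,T)$ beats $T^{2/3}$ on simple instances of width at most $w(N)$.*

*(c) Assume rSETH, and fix an integer $m\ge2$ and a real number $1\le m_0<m$. Then no learner with running time $m_0^w\,\mathrm{poly}(N,T)$ beats $T^{2/3}$ on directed payoffs with no contexts, at most $m$ values per variable, and at most two parents per variable.*

*Proof.* Suppose that a learner beats $T^{2/3}$ with constants $a,\gamma$. Fix an integer $r\ge(a+1)/\gamma$. Given a formula of size $s$ and an integer $h\ge s^{r+1}$, build the network of Theorem 4 with $H=nh$, and set $T=h^{6r}$. Then
$$h\le N=O(h^2),\qquad \rho=h^{-r}=T^{-1/6},\qquad T^\gamma\ge h^{6(a+1)}.$$
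For large $s$ we thus have $T^\gamma\ge128N^{a+1}$, so the regret is at most $T^{2/3}/(128N)$.

Run the learner on $F_0$, and accept if it plays a revealing action. The payoff $F_0$ is a valid instance for every formula, so the bound on running time applies. A formula without a solution is never accepted. By Theorem 3, a formula with a solution is accepted with probability at least $1/2$, which repetition amplifies.

(a) Take $m=2$ and $h=s^{r+1}$. This places 3-SAT in RP.

(b) Take a 3-CNF formula without repeated clauses, so that $s=O(n^3)$. Let $h$ be the least power of two with $h\ge s^{r+1}$ and $w(h)\ge n+4$. Then $h=2^{o(n)}$, and the width $n+4$ is at most $w(N)$. The simulation takes time $\mathrm{poly}(h)=2^{o(n)}$, contradicting rETH.

(c) Choose an integer $t$ so large that $d=\lfloor t\log_2m\rfloor$ satisfies $m_0^t<2^d$. Fix a surjection from $\{0,\dots,m-1\}^t$ onto $\{0,1\}^d$. Given a $k$-CNF formula on $\nu$ variables, use this map to represent each block of $d$ Boolean variables by $t$ variables with $m$ values.

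Each clause becomes at most $m^{kt}$ nogoods, on $n=t\lceil\nu/d\rceil$ variables in all. With $h=s^{r+1}$, the simulation takes time
$$m_0^{\,n+4}\,\mathrm{poly}(\nu)=(m_0^{t/d})^{\nu}\,\mathrm{poly}(\nu).$$
The base $m_0^{t/d}$ is below 2 and does not depend on $k$. This contradicts rSETH. □

Theorem 6 determines the exponent. The second construction shows that the rate is tight up to logarithms, at horizons exponential in a power of the model size.

**Theorem 7.** *Assume rETH. There is an absolute constant $c$ such that the following holds for every learner with running time $\mathrm{poly}(N,T)$. For infinitely many $T$, some simple instance with $N\le(\log T)^c$ has*
$$R(T)\ge\frac{T^{2/3}}{128N}.$$

*Proof.* Given a 3-CNF formula on $n$ variables, let $r=\lceil\sqrt n\rceil$ and $T=2^{6r}$. The network of Theorem 5 is $T^{-1/6}$-concealing. It has $N=\mathrm{poly}(n)\le(\log T)^c$ for an absolute constant $c$.

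If the conclusion failed for all large $T$, Theorem 3 would apply for all large $n$. Simulating the learner on $F_0$ would then decide 3-SAT in time $2^{O(\sqrt n)}$. □

Combining Theorems 2 and 7 gives the following separation.

**Corollary 1.** *Assume rETH. On simple instances with $N\le(\log T)^c$, the optimal regret in polynomial time is $T^{2/3}$ up to logarithmic factors, in the sense of Theorem 7. With unrestricted computation, regret $\widetilde O(\sqrt T)$ is attainable.*

The gap requires both global feedback and cumulative regret. Consider instances without contexts. If each penalty were observed separately with bounded noise, one ordinary bandit algorithm per variable and parent assignment would give regret $\mathrm{poly}(N)\sqrt T$ efficiently. If only a final recommendation mattered, Theorem 1 applied to empirical means would efficiently find an $\epsilon$-optimal action, with constant probability, from $\mathrm{poly}(N)/\epsilon^2$ samples.

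## 9 Conclusions and Future Work

For directed graphical payoffs, the $T^{2/3}$ guarantee of the KWIK approach needs no bound on treewidth. Spending time $m^w$ lowers the exponent to $1/2$, and under rSETH no smaller base lowers it at all.

We have not optimized the polynomial factors in $N$. Our networks are also deep, since a walk makes its moves one after another. It would be interesting to determine the smallest depth at which $\sqrt T$ regret becomes intractable.
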